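\documentclass[reqno,12pt]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{openquestion}[theorem]{Open Question}
\newtheorem{mainquestion}{Main Question}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}

\newcommand{\st}[1]{\mathfrak{#1}}
\newcommand{\fp}[1]{\mathfrak{#1}^{[d]}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\PCSP}{\mathrm{PCSP}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Con}{\mathsf{Con}}
\newcommand{\SA}{\mathsf{SA}}
\newcommand{\Coh}{\mathsf{Coh}}
\newcommand{\BA}{\mathsf{BA}}
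\newcommand{\Rx}{\mathsf{R}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Hd}{H^{\downarrow}}

\begin{document}

\title[Relaxations Without Samples]{Relaxations Without Samples: Constraint Satisfaction over $\omega$-Categorical Ramsey Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The uniform algorithms of finite-domain constraint satisfaction are usually applied to an infinite template through its finite substructures, called samples. Samples of polynomial size need not exist. We show that they can be dispensed with whenever the template has an $\omega$-categorical Ramsey expansion.

Our first main result concerns any such template and any fixed level of local consistency, Sherali-Adams, cohomological consistency, or singleton BLP+AIP. We decide in polynomial time whether the relaxation accepts an instance over \emph{some} finite substructure. If the template also lies in the scope of the Bodirsky-Pinsker conjecture, its Constraint Satisfaction Problem (CSP) is therefore tractable as soon as one fixed level solves all of its finite-domain promise sandwiches.

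Our second main result characterizes by height-1 identities those templates with such an expansion whose CSP is solvable in Datalog with nested greatest fixed points.

Finally, we settle for phylogeny CSPs two questions of Pinsker, Rydval, Sch\"obi, Spiess, and Winkler. Every phylogeny template that does not pp-construct $\st{K}_3$ is solved by a uniform algorithm based on cohomological consistency. Moreover, every phylogeny CSP is either expressible in fixed-point logic or pp-constructs a finite-domain promise CSP inexpressible in fixed-point logic with counting.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Uniform algorithms for finite-domain CSPs}
Let $\st{A}$ be a structure with a finite relational signature, called a \emph{template}. The problem $\CSP(\st{A})$ asks whether a given finite structure $\st{X}$ has a homomorphism to $\st{A}$, written $\st{X}\to\st{A}$. For finite $\st{A}$, Bulatov~\cite{Bul} and Zhuk~\cite{Zhuk} proved that this problem is in P unless $\st{A}$ pp-constructs the triangle $\st{K}_3$, in which case it is NP-complete.

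Their algorithms are built from the polymorphisms of $\st{A}$. A \emph{uniform} algorithm, such as local consistency or a linear relaxation, runs on any template and never rejects a satisfiable instance; polymorphisms enter only the proof of its soundness. It has recently been shown that every finite template on the tractable side is solved by some level of the cohomological consistency algorithm~\cite{OC,ZhukU}.

\subsection{The infinite-domain CSP tractability conjecture}
Bodirsky and Pinsker conjectured that the same dichotomy holds for all reducts of finitely bounded homogeneous structures~\cite{BPP}. A central tool in the classifications that support the conjecture is a Ramsey expansion of the template.

We call $\st{A}$ a \emph{Ramsey template} if it is a first-order reduct of a countable $\omega$-categorical Ramsey structure. Examples are all finite templates and all first-order reducts of $(\Q;<)$, of the homogeneous graphs, of the random partial order, and of the homogeneous $C$-relation; see~\cite{Bod}. We do not require the Ramsey structure to be finitely bounded or to have a finite signature. Some $\omega$-categorical structures have no such expansion~\cite{EHN}, and the Ramsey expansion conjecture has recently been refuted~\cite{Ram}. We therefore state the assumption wherever we use it.

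\subsection{Promise CSPs and samples}
For structures $\st{S}\to\st{T}$, the \emph{Promise CSP} $\PCSP(\st{S},\st{T})$ is the task of telling the instances that map to $\st{S}$ from those that do not map to $\st{T}$. Every finite substructure $\st{S}$ of a template $\st{A}$, which we call a \emph{sample}, gives a problem $\PCSP(\st{S},\st{A})$. In the scope of the conjecture, the right-hand side can be made finite by passing to a full power and factoring by automorphisms~\cite{Mot,PRSSW}. We call the resulting finite-domain PCSPs the \emph{finite sandwiches} of $\st{A}$; see Section~\ref{sec:structures}.

An algorithm for these PCSPs solves $\CSP(\st{A})$ when it is run on a sample that receives all satisfiable instances of the given size. This works well for $(\Q;<)$, where $n$ points suffice~\cite{BMT,Mot}. For the random graph, however, a substructure containing all $n$-vertex graphs has exponential size, and for trees the same difficulty is pointed out in~\cite[Sect.~5.4]{PRSSW}. Nor can one simply run the algorithm over the whole infinite domain.

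\begin{example}\label{ex:min}
Let $\st{A}=(\Q;\{(x,y,z)\mid x>y\vee x>z\})$. The minimum is a polymorphism, so arc consistency solves $\PCSP(\st{S},\st{A})$ for every sample $\st{S}$. Over all of $\Q$, every level of local consistency accepts some unsatisfiable instance~\cite{BD,BKfast}. The reason is that an infinite family of partial solutions need not contain a least value.
\end{example}

\subsection{Contributions}
We address three questions on the passage from finite sandwiches back to the infinite template.

\begin{mainquestion}
If a uniform algorithm solves all finite sandwiches of a template, is the CSP of the template tractable?
\end{mainquestion}

\begin{mainquestion}
Is there a natural logic inside P whose power on infinite-domain CSPs is determined by polymorphism identities?
\end{mainquestion}

\begin{mainquestion}
Do uniform algorithms and finite sandwiches account for the complexity of phylogeny CSPs?
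\end{mainquestion}

\subsubsection{Samples are irrelevant}
We consider four hierarchies of relaxations, defined in Section~\ref{sec:relax}: local consistency $\Con_k$, Sherali-Adams $\SA_k$, cohomological consistency $\Coh_k$, and singleton BLP+AIP $\BA_k$. We write FP for fixed-point logic and FPC for its extension by counting. By \emph{$\mu\nu$-Datalog} we mean the fragment of FP obtained by adding nested greatest fixed points to Datalog.

\begin{theorem}\label{thm:main}
Let $\st{A}$ be a Ramsey template, let $\Rx\in\{\Con,\SA,\Coh,\BA\}$, and fix a level $k$. Then one can decide in polynomial time whether there is a finite substructure of $\st{A}$ over which $\Rx_k$ accepts a given instance. Moreover, the class of instances for which there is none is
\begin{enumerate}
\item definable in $\mu\nu$-Datalog, and hence in FP, if $\Rx=\Con$;
\item definable in FPC if $\Rx=\SA$.
\end{enumerate}
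In particular, if $\Rx_k$ solves $\PCSP(\st{S},\st{A})$ for all samples $\st{S}$, then $\CSP(\st{A})$ is in P.
\end{theorem}

The algorithm never constructs a sample and never uses a polymorphism. It solves a parity game on orbits whose moves are checked by finite linear systems. The idea is that a sample can fail to exist only because of an invariant order along which partial solutions are forced to descend, as in Example~\ref{ex:min}. Such a descent can be detected by a finite automaton.

\begin{corollary}\label{cor:sandwich}
Let $\st{A}$ be a Ramsey template that is a reduct of a finitely bounded homogeneous structure. If there is one $k$ such that $\BA_k$ solves all finite sandwiches of $\st{A}$, then $\CSP(\st{A})$ is in P. If already $\SA_k$ or $\Con_k$ solves them, then $\CSP(\st{A})$ is solvable in FPC or in FP, respectively.
\end{corollary}

Thus the known rounding theorems for finite PCSPs become tractability theorems for infinite-domain CSPs. The identities involved need only hold up to automorphisms.

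\begin{corollary}\label{cor:sym}
Let $\st{A}$ be a Ramsey template that is a reduct of a finitely bounded homogeneous structure $\st{B}$. Suppose that, for every $n$, it has a polymorphism which, modulo $\Aut(\st{B})$ on every finite set, is
\begin{enumerate}
\item $n$-ary and totally symmetric, or
\item $n$-ary and symmetric, or
\item $(2n+1)$-ary and symmetric within two blocks of sizes $n+1$ and $n$,
\end{enumerate}
the same alternative holding for all $n$. Then $\CSP(\st{A})$ is in FP, FPC, or P, respectively.
\end{corollary}

\subsubsection{Identities capture a logic}
For infinite templates, no set of identities characterizes solvability in Datalog~\cite{BR}. Allowing greatest fixed points repairs this. Call a height-1 condition \emph{$\ell$-consistent} if $\ell$-consistency fails to refute that it is satisfiable by projections; the formal definition is in Section~\ref{sec:identities}.

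Following Rydval and Spiess~\cite{RS}, a \emph{polynomial Datalog family} for $\CSP(\st{A})$ is a sequence of Datalog programs $P_n$, computable in time polynomial in $n$, with a common bound on the arities and on the number of variables per rule. The program $P_n$ must reject all unsatisfiable instances, and no satisfiable instance with at most $n$ elements.

\begin{theorem}\label{thm:identities}
For a Ramsey template $\st{A}$, the following are equivalent.
\begin{enumerate}
\item\label{i:logic} $\CSP(\st{A})$ is solvable in $\mu\nu$-Datalog.
\item\label{i:width} For some $k$, $\Con_k$ solves $\PCSP(\st{S},\st{A})$ for all samples $\st{S}$.
\item\label{i:id} For some $\ell$, $\Pol(\st{A})$ satisfies all $\ell$-consistent height-1 conditions.
\item\label{i:family} $\CSP(\st{A})$ has a polynomial Datalog family.
\end{enumerate}
If $\st{A}$ is also a reduct of a finitely bounded homogeneous structure, they are equivalent to:
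\begin{enumerate}\setcounter{enumi}{4}
\item\label{i:sand} For some $k$, $\Con_k$ solves all finite sandwiches of $\st{A}$.
\end{enumerate}
\end{theorem}

It is shown in~\cite{PRSSW} that identities characterizing a class closed under Datalog reductions must be satisfiable by essentially injective operations. For large $\ell$, those in item~(\ref{i:id}) are: apply the theorem to the Datalog-solvable template $(\Q;x=y\Rightarrow u=v)$, all of whose polymorphisms are essentially injective.

\subsubsection{Phylogeny CSPs}
A \emph{phylogeny template} is a first-order reduct of the homogeneous binary branching $C$-relation $(\LL;|)$. Pinsker, Rydval, Sch\"obi, Spiess, and Winkler ask whether the tractable ones can be solved uniformly by local consistency and numeric relaxation~\cite[Sect.~5.4]{PRSSW}. They also ask whether every template in the scope of the conjecture whose CSP is not in FPC pp-constructs a finite-domain PCSP that is not in FPC~\cite[Sect.~5.3]{PRSSW}. We answer the first question, and the second one for phylogeny templates.

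\begin{theorem}\label{thm:phylo}
Let $\st{A}$ be a phylogeny template.
\begin{enumerate}
\item If $\st{A}$ does not pp-construct $\st{K}_3$, then for some $k$ the algorithm of Theorem~\ref{thm:main} for $\Coh_k$ solves $\CSP(\st{A})$.
\item Either $\CSP(\st{A})$ is solvable in $\mu\nu$-Datalog, or $\st{A}$ pp-constructs a finite-domain PCSP that is not solvable in FPC.
\end{enumerate}
\end{theorem}

\subsection{Related work}
Sampling was introduced by Bodirsky, Macpherson, and Thapper~\cite{BMT}, who derived tractability from totally symmetric polymorphisms together with an efficient sampling algorithm. Mottet~\cite{Mot} and Zhuk~\cite{ZhukS} used samples to solve all tractable temporal CSPs uniformly. Rydval and Spiess~\cite{RS} turned sampling into a notion of reduction, and proved that a temporal CSP has a polynomial Datalog family exactly if it is in FP. All these algorithms rely on an explicit efficient construction of samples or gadgets, which Theorem~\ref{thm:main} does not need. The orbit reduction of Bodirsky and Mottet~\cite{BM} needs no samples either, but already produces NP-hard problems from $(\Q;<)$. Classifications for FP are known for temporal CSPs~\cite{BR} and for finite-on-top-of-temporal CSPs~\cite{BG}.

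Finding invariant solutions by extreme amenability is an established technique~\cite{BPT,KKOT}. We apply it to certificates that no finite solution exists. Orbit-finite linear systems and programs over a pure set were solved by Ghosh, Hofman, and Lasota~\cite{GHL1,GHL2}. Lemma~\ref{lem:Z} is a form of the membership test for permutation modules of Ramsey structures that we recall from work of Evans~\cite{Evans}, and we claim no novelty for it. The translation between local consistency and height-1 conditions in Section~\ref{sec:identities} adapts known finite-domain arguments~\cite{BBKO,DO}.

\subsection{Organization of this paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:game} reduces the search for a sample to a game. Section~\ref{sec:linear} supplies the linear algebra and proves Theorem~\ref{thm:main} with its corollaries. Theorems~\ref{thm:identities} and~\ref{thm:phylo} are proved in Sections~\ref{sec:identities} and~\ref{sec:phylo}. Section~\ref{sec:conclusion} discusses what remains open.

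\section{Preliminaries}\label{sec:prelim}

\subsection{Relational structures and sandwiches}\label{sec:structures}
Templates are countable, and instances are finite and non-empty. We write $[k]=\{1,\dots,k\}$, and $\bar a[i{:=}b]$ for the tuple $\bar a$ with its $i$-th entry replaced by $b$. For polymorphisms, primitive positive (pp) definitions, and pp-constructions, see~\cite{Bod}.

The \emph{full power} $\fp{X}$ is a structure on $X^d$. Its relations are defined in $\st{X}$ by fixed conjunctions of atomic formulas, and record which relations and equalities hold among the entries of $d$-tuples~\cite[Sect.~4.1]{PRSSW}. Let $\st{A}$ be a reduct of a finitely bounded homogeneous structure $\st{B}$ whose bounds have size at most $d$ and whose relations have arity less than $d$. Let $\st{T}$ be the finite factor of $\fp{A}$ by the orbits of $\Aut(\st{B})$. The \emph{finite sandwiches} of $\st{A}$, with respect to these fixed $\st{B}$ and $d$, are the problems $\PCSP(\fp{S},\st{T})$ for samples $\st{S}$. They are pp-constructed by $\st{A}$.

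\begin{lemma}[{\cite[Sect.~4.2]{PRSSW}; see also~\cite{BM,Mot}}]\label{lem:lift}
In this situation, $\fp{X}\to\st{T}$ implies $\st{X}\to\st{A}$ for every instance $\st{X}$.
\end{lemma}

\subsection{The KPT correspondence}
We call a closed permutation group $G$ on a countable set $A$ a \emph{Ramsey group} if it has finitely many orbits on each $A^m$ and is extremely amenable. The latter means that each continuous action of $G$ on a non-empty compact Hausdorff space has a fixed point. By~\cite{KPT}, $\st{A}$ is a Ramsey template exactly if $\Aut(\st{A})$ contains a Ramsey group. The stabilizer of a tuple in a Ramsey group is again a Ramsey group, since open subgroups inherit extreme amenability~\cite{BPT}. We use the fixed point property in the following form.

\begin{lemma}\label{lem:fix}
Let a Ramsey group $G$ act on a countable set $D$ with open stabilizers, and let $C$ be a compact Hausdorff space. Then every non-empty closed $G$-invariant subset of $C^D$ contains a function that is constant on orbits.
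\end{lemma}
\begin{proof}
Since stabilizers are open, the shift action on $C^D$ is continuous.
\end{proof}

\subsection{Relaxations}\label{sec:relax}
A \emph{level} is an integer $k\geq2$ that bounds the arities of the signature. Fix a template $\st{A}$, a level $k$, and an instance $\st{X}$. A \emph{position} is a pair $p=(\bar x,\bar a)\in X^k\times A^k$ such that $x_i\mapsto a_i$ is a well-defined homomorphism from the substructure of $\st{X}$ on the entries of $\bar x$ to $\st{A}$. The \emph{rivals} of $p$ are the other positions with the same $\bar x$.

A \emph{weighting} is a finitely supported function $\lambda$ from positions to $\Q$, extended by zero to $X^k\times A^k$. It is \emph{balanced} if, for all $\bar x,\bar a$, $i\in[k]$, and $y\in X$,
\begin{equation}\label{eq:bal}
\sum_{b\in A}\lambda(\bar x,\bar a[i{:=}b])=\sum_{b\in A}\lambda(\bar x[i{:=}y],\bar a[i{:=}b]).
\end{equation}
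In that case the \emph{mass} $\sum_{\bar a}\lambda(\bar x,\bar a)$ does not depend on $\bar x$. Likewise, for $z\in X$, the \emph{marginal} $\lambda_z(a)=\sum_{\bar a:\,a_i=a}\lambda(\bar x,\bar a)$ is the same for all $\bar x$ and $i$ with $x_i=z$. We say that $\lambda$ is \emph{pinned at $p$} if it is $1$ on $p$ and $0$ on the rivals of $p$.

Each relaxation specifies when a set $W$ of positions \emph{supports} a position $p=(\bar x,\bar a)$.
\begin{itemize}
\item $\Con_k$: for all $i\in[k]$ and $y\in X$, there is $b$ with $(\bar x[i{:=}y],\bar a[i{:=}b])\in W$.
\item $\SA_k$: some non-negative balanced weighting vanishes outside $W$ and is positive on $p$.
\item $\Coh_k$: some integer balanced weighting vanishes outside $W$ and is pinned at $p$.
\item $\BA_k$: some non-negative balanced weighting $\lambda$ vanishes outside $W$ and is pinned at $p$, and some integer balanced weighting of mass $1$ vanishes wherever $\lambda$ does.
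\end{itemize}
The relaxation \emph{accepts $\st{X}$ over a sample $\st{S}$} if some non-empty set $H$ of positions with values in $S$ supports each of its members. It \emph{solves} $\PCSP(\st{S},\st{T})$ if every instance accepted over $\st{S}$ maps to $\st{T}$. Up to a shift of the level, these are the usual hierarchies. Support in the sense of $\BA_k$ implies support in the other three senses, and each of these implies support in the sense of $\Con_k$.

If $h\colon\st{X}\to\st{A}$ is a homomorphism, then the positions $(\bar x,h(\bar x))$ witness acceptance over its image. Acceptance is also preserved when the sample is mapped homomorphically into another one, by pushing positions and weightings forward.

For $H$ as above, let $\Hd$ consist of all restrictions of the maps $x_i\mapsto a_i$ with $(\bar x,\bar a)\in H$. A member of $\Hd$ that is defined on fewer than $k$ variables extends within $\Hd$ to any further variable.

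\subsection{Fixed-point logics}
The formulas of \emph{$\mu\nu$-Datalog} are built from atomic formulas, including equalities, by $\wedge$, $\vee$, $\exists$, and simultaneous least and greatest fixed points. A CSP is \emph{solvable} in a logic if a sentence defines its negative instances. A PCSP is solvable in it if some sentence holds in all negative and in no positive instances. We use that FPC is closed under first-order interpretations and under fixed points of definable monotone operators, and that it defines the feasibility of linear programs~\cite{ADH}.

\section{Finding finite closed sets}\label{sec:game}

\subsection{Support systems}
We need the argument of this section twice, so we present it abstractly. Let $G$ be a Ramsey group on $A$ and let $m\geq1$. A \emph{support system} consists of a finite set $I$ of \emph{labels}, which $G$ fixes, a $G$-invariant set $P\subseteq I\times A^m$, and a relation $W\vdash p$ between subsets and elements of $P$ such that
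\begin{itemize}
\item $W\vdash p$ implies $gW\vdash gp$ for all $g\in G$;
\item $W\vdash p$ if and only if $W_0\vdash p$ for some finite $W_0\subseteq W$.
\end{itemize}
A set $H$ is \emph{closed} if $H\vdash p$ for all $p\in H$. Unions of closed sets are closed. The \emph{kernel} $K$ is the union of all \emph{finite} closed sets; it is $G$-invariant.

\begin{lemma}\label{lem:order}
There is a $G$-invariant linear order $\prec$ on $P\setminus K$ such that, whenever $p\notin K$ and $W\vdash p$, some $q\in W\setminus K$ satisfies $q\prec p$.
\end{lemma}
\begin{proof}
Every non-empty finite $D\subseteq P\setminus K$ contains some $p$ with $D\cup K\nvdash p$. Otherwise $D$ together with a finite part of $K$ would support all of $D$. That part lies in a finite closed set $H$, and then $D\cup H$ would be finite and closed, so that $D\subseteq K$. By removing such elements one after the other, we obtain a linear order on $D$ with
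\[
K\cup\{q\in D\mid q\succeq p\}\nvdash p\qquad\text{for all }p\in D.
\]

Now consider the compact space of linear orders on $P\setminus K$. For every $p\notin K$ and every finite $W\vdash p$, require that some $q\in W\setminus K$ precedes $p$. Each requirement defines a closed set. Finitely many of them mention only a finite set $D$, and are met by any extension of the above order on $D$. Hence the orders meeting all requirements form a non-empty closed invariant set, and Lemma~\ref{lem:fix} applies.
\end{proof}

\subsection{The recurrence game}
Let $\Lambda$ be the finite set of orbits of $G$ on $A^m\times A^m$, regarded as an alphabet. A non-empty word $\alpha_1\cdots\alpha_n$ is a \emph{loop} if there are $\bar a_0,\dots,\bar a_n\in A^m$ with $\bar a_0=\bar a_n$ and $(\bar a_{t-1},\bar a_t)\in\alpha_t$ for all $t$. By invariance, $\bar a_0$ can then be chosen anywhere in its orbit. An infinite word is \emph{recurrent} if some suffix of it is an infinite concatenation of loops.

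The \emph{recurrence game} is played on a finite graph. Its vertices are the orbits $Gp$ with $p\in P$. Its edges are the orbits $G(p,q)$ of pairs, leading from $Gp$ to $Gq$. An edge is determined by the labels of $p$ and $q$ and by its \emph{letter}, the orbit in $\Lambda$ of the two tuples. A set $F$ of edges leaving $Gp$ is \emph{sufficient} if
\[
\{q\in P\mid G(p,q)\in F\}\vdash p .
\]
This does not depend on the representative $p$. Note that the set on the left is invariant under the stabilizer $G_p$.

In each round, Duplicator chooses a sufficient set of edges leaving the current vertex, and Spoiler moves along one of them. A player who cannot move loses. Duplicator wins an infinite play if its letters form a recurrent word.

\begin{lemma}\label{lem:game}
Duplicator wins from $Gp$ if $p\in K$, and Spoiler wins otherwise.
\end{lemma}
\begin{proof}
Let $H$ be a finite closed set containing $p$. Duplicator maintains a representative $p_t\in H$ of the current vertex, starting with $p_0=p$. She offers the edges $G(p_t,q)$ for $q\in H$, which are sufficient. If Spoiler selects $G(p_t,q)$, she sets $p_{t+1}=q$. In an infinite play, some element of $H$ occurs infinitely often, and the letters between consecutive occurrences form loops.

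Now let $p\notin K$, and take $\prec$ from Lemma~\ref{lem:order}. Spoiler can always select an edge $G(r,q)$ with $q\notin K$ and $q\prec r$. By invariance, all pairs in this edge are decreasing. Suppose that the resulting play is infinite and recurrent. Among the infinitely many times that separate the loops, two carry the same label. The word between them is a concatenation of loops. Consecutive loops of a play start in the same orbit of $A^m$, so they can all be realized from the same tuple. Attaching the labels of the play to the realizing tuples gives $r_0,\dots,r_n$ with $r_0=r_n$, where each $(r_{t-1},r_t)$ lies in an edge selected by Spoiler. Then $r_n\prec\dots\prec r_0$, a contradiction.
\end{proof}

\subsection{Solving the game}
The invariant binary relations on $A^m$ form a finite semigroup under composition, and a word is a loop exactly if its product meets the diagonal. So the loops form a regular language, and the recurrent words form an $\omega$-regular language. Fix a deterministic parity automaton for the latter~\cite{GTW}, with states $\Theta$, initial state $\theta_0$, transition function $\delta$, and priorities $c\colon\Theta\to\{0,\dots,h\}$. It accepts if the largest priority occurring infinitely often is even. The automaton depends only on $G$ and $m$.

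Running it alongside the play gives a parity game on pairs $(v,\theta)$, where $v$ is a vertex and $\theta\in\Theta$. An edge from $v$ to $v'$ with letter $\alpha$ leads from $(v,\theta)$ to $(v',\delta(\theta,\alpha))$. For sets $Z_0,\dots,Z_h$ of such pairs, put
\[
\Phi(Z_0,\dots,Z_h)=\{(v,\theta)\mid\text{the edges leading from $(v,\theta)$ out of $Z_{c(\theta)}$ are not sufficient}\}.
\]
Supersets of sufficient sets are sufficient. Hence $(v,\theta)$ belongs to this set exactly if Spoiler can force the next pair into $Z_{c(\theta)}$, and $\Phi$ is monotone. By the fixed-point formula for parity games~\cite{EJ,GTW}, the winning region of Spoiler is
\begin{equation}\label{eq:fix}
\eta_hZ_h\cdots\eta_0Z_0.\ \Phi(Z_0,\dots,Z_h),
\end{equation}
where $\eta_j$ is the greatest fixed point for odd $j$ and the least one for even $j$.

\begin{proposition}\label{prop:kernel}
Fix $G$ and $m$. An element $p$ lies outside the kernel if and only if $(Gp,\theta_0)$ belongs to~\eqref{eq:fix}. The orbits in the kernel can be computed in time polynomial in $|I|$, given an oracle that decides $W\vdash p$ for $G_p$-invariant sets $W$.
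\end{proposition}
\begin{proof}
The first statement is Lemma~\ref{lem:game}. There are $O(|I|)$ pairs $(v,\theta)$ and $h$ is a constant. So iteration evaluates~\eqref{eq:fix} with $O(|I|^{h+1})$ applications of $\Phi$, each of which takes one oracle call per pair.
\end{proof}

\section{Linear algebra on orbits}\label{sec:linear}

Let $G$ be a Ramsey group, and let $E$ and $P$ be invariant sets of labelled tuples as in Section~\ref{sec:game}. Let $M\colon E\times P\to\Z$ be a $G$-invariant matrix with finitely many non-zero entries in each column. For a finitely supported $\lambda\colon P\to\Q$, let $\bar\lambda\in\Q^{P/G}$ be the vector of its sums over the orbits. Define a finite matrix $\bar M$ by
\[
\bar M(Ge,Gp)=\sum_{e'\in Ge}M(e',p).
\]

\subsection{Integer solutions}

\begin{lemma}\label{lem:Z}
Let $\xi\in\Z^{P/G}$. There is a finitely supported $\lambda\colon P\to\Z$ with $M\lambda=0$ and $\bar\lambda=\xi$ if and only if $\bar M\xi=0$. The same holds with $\Q$ in place of $\Z$.
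\end{lemma}
\begin{proof}
Necessity follows by summing the equations in each orbit. Conversely, let $\bar M\xi=0$, and suppose that $(0,\xi)$ lies outside the abelian group of all pairs $(M\lambda,\bar\lambda)$. Then some character into $\mathbb{R}/\Z$ vanishes on this group but not on $(0,\xi)$. It is given by maps $\varphi\colon E\to\mathbb{R}/\Z$ and $\psi\colon P/G\to\mathbb{R}/\Z$ with $\sum_o\xi(o)\psi(o)\neq0$ and
\[
\sum_{e\in E}M(e,p)\varphi(e)+\psi(Gp)=0\qquad\text{for all }p\in P.
\]
Keep $\psi$ fixed. The maps $\varphi$ satisfying these equations form a non-empty closed invariant set, so by Lemma~\ref{lem:fix} we may take $\varphi$ constant on orbits. The equations then read $\sum_{o'}\bar M(o',o)\varphi(o')+\psi(o)=0$ for $o\in P/G$. Multiplying by $\xi(o)$ and summing gives $\sum_o\xi(o)\psi(o)=0$, a contradiction. The rational case follows by clearing denominators.
\end{proof}

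\subsection{Non-negative solutions}
Lemma~\ref{lem:Z} fails for non-negative solutions. For instance, the differences of unit vectors $e_a-e_b$ with $a<b$ in $\Q$ have no non-trivial non-negative dependency, although $\bar M=0$. We overcome this by a further use of the game.

Let $P^+$ be the set of all $p\in P$ such that $\lambda(p)>0$ for some finitely supported $\lambda\geq0$ with $M\lambda=0$. Write $W\vdash^*p$ if there is a finitely supported $\lambda\colon P\to\Q$ vanishing outside $W$ such that $M\lambda=0$, $\lambda(p)=1$, and the sum of $\lambda$ over each $G_p$-orbit is non-negative. This defines a support system.

For $G_p$-invariant $W$, apply Lemma~\ref{lem:Z} to the group $G_p$ and the columns in $W$. It shows that $W\vdash^*p$ is equivalent to $p\in W$ together with the feasibility of the finite linear program
\begin{equation}\label{eq:lp}
\bar M\xi=0,\qquad\xi\geq0,\qquad\xi(\{p\})=1\qquad(\xi\in\Q^{W/G_p}).
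\end{equation}

\begin{lemma}\label{lem:LP}
The kernel of $\vdash^*$ is $P^+$.
\end{lemma}
\begin{proof}
The support of a non-negative solution is finite and closed, so $P^+$ lies in the kernel.

For the converse, let $v_p$ be the column of $p$, in the space $L$ of finitely supported functions $E\to\Q$. Consider the sets $C\subseteq L$ such that
\begin{itemize}
\item $C$ is closed under sums and non-negative multiples, and $C\cup-C=L$;
\item $v_p\in C$ for all $p\in P$, and $-v_p\notin C$ for all $p\notin P^+$.
\end{itemize}
They form a closed invariant subset of $\{0,1\}^L$, which we claim is non-empty. Let $D\subseteq P$ be finite. For $p\in D\setminus P^+$, the vector $-v_p$ is not a non-negative combination of the $v_q$ with $q\in D$. By Farkas' lemma, some rational linear form is non-negative on all these $v_q$ and positive on $v_p$. If $\varphi$ is the sum of these forms, then $\{\varphi\geq0\}$ meets the first requirement, and the second one for all $p\in D$. Compactness proves the claim.

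By Lemma~\ref{lem:fix}, we may choose $C$ invariant. Then $u\leq v\Leftrightarrow v-u\in C$ is an invariant total preorder on $L$. Suppose that a finite closed set $H$ is not contained in $P^+$. Choose $p\in H$ with $v_p$ maximal. Then $v_p>0$ and $0\leq v_q\leq v_p$ for all $q\in H$. On the subspace of vectors lying between $-nv_p$ and $nv_p$ for some $n$, the standard part
\[
\operatorname{st}(u)=\sup\{r\in\Q\mid rv_p\leq u\}\in\mathbb{R}
\]
is $\Q$-linear, $G_p$-invariant, and non-negative on $C$, and $\operatorname{st}(v_p)=1$. If $\lambda$ witnesses $H\vdash^*p$, then
\[
0=\operatorname{st}(M\lambda)=\sum_{q\in H}\lambda(q)\operatorname{st}(v_q).
\]
Group the terms by $G_p$-orbits. Each orbit contributes a non-negative amount, and the orbit $\{p\}$ contributes $1$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $G\leq\Aut(\st{A})$ be a Ramsey group. Given $\st{X}$, the positions form a support system with $I=X^k$ and $m=k$ for each of the four relaxations. The relaxation accepts $\st{X}$ over some sample exactly if there is a non-empty finite closed set, that is, if the kernel is non-empty.

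The equations~\eqref{eq:bal} form an invariant matrix $M$ whose columns are the positions and whose rows are labelled $(k-1)$-tuples. We only use quotients of $M$ by stabilizers of at most $2k$ elements. They have polynomial size and can be written down from the finitely many orbits of $G$ on $3k$-tuples, which are part of the algorithm.

\smallskip\noindent\emph{The case $\Con$.}
Here it is convenient to let $P=X^k\times A^k$ and to declare that pairs which are not positions are never supported. This does not change the closed sets. Represent a set $Z_j$ by $k$-ary relations $Z_j^{o,\theta}$ on $X$, one for each orbit $o\subseteq A^k$ and state $\theta$.

Let $\beta_o(\bar x)$ be the disjunction of the atomic formulas in $\bar x$ that are false for the tuples in $o$. Let $\Lambda_{o,i}$ be the set of orbits of pairs $(\bar a,\bar a[i{:=}b])$ with $\bar a\in o$ and $b\in A$. For $\alpha\in\Lambda$, let $\alpha'$ be its second projection. The $(o,\theta)$-component of $\Phi$ is then
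\[
\beta_o(\bar x)\ \vee\ \bigvee_{i\in[k]}\exists y\bigwedge_{\alpha\in\Lambda_{o,i}}Z_{c(\theta)}^{\alpha',\,\delta(\theta,\alpha)}(\bar x[i{:=}y]).
\]
So~\eqref{eq:fix} is a $\mu\nu$-Datalog formula; let $U^{o,\theta}$ be its components. A non-empty closed set contains a position over every $\bar x$. Hence the kernel is empty if and only if $\exists\bar x\bigwedge_oU^{o,\theta_0}(\bar x)$ holds.

\smallskip\noindent\emph{The case $\SA$.}
The instance is accepted over some sample exactly if $P^+\neq\emptyset$. By Lemma~\ref{lem:LP} and Proposition~\ref{prop:kernel}, this is decided by~\eqref{eq:fix}, where $\Phi$ tests the program~\eqref{eq:lp}. The rows and columns of this program are indexed by tuples over $X$ and by elements of fixed finite sets. Its coefficients lie in $\{-1,0,1\}$. Both its columns and its coefficients are determined by quantifier-free formulas over $\st{X}$ and the $Z_j$. Thus $\Phi$, and with it~\eqref{eq:fix}, is definable in FPC.

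\smallskip\noindent\emph{The case $\Coh$.}
By Proposition~\ref{prop:kernel}, it suffices to test whether a $G_p$-invariant set $W$ supports $p$. Remove the rivals of $p$ from $W$, and call the resulting $G_p$-invariant set $W'$. By Lemma~\ref{lem:Z} for $G_p$, the test succeeds exactly if $p\in W'$ and $\bar M\xi=0$ has a solution $\xi\in\Z^{W'/G_p}$ with $\xi(\{p\})=1$. Linear systems over $\Z$ are solvable in polynomial time.

\smallskip\noindent\emph{The case $\BA$.}
Let $W'$ be as before. Compute $(W')^+$ by Lemma~\ref{lem:LP} and Proposition~\ref{prop:kernel} for the group $G_p$. Up to conjugacy, only finitely many such groups occur. We claim that $W$ supports $p$ if and only if some integer balanced weighting $\lambda'$ vanishes outside $(W')^+$ and satisfies $\lambda'(p)=1$. This is again decided by Lemma~\ref{lem:Z}.

The condition is necessary by the definition of $\BA_k$. Conversely, given $\lambda'$, choose for each of the finitely many points in its support a non-negative balanced weighting on $W'$ that is positive there. The sum of these, suitably scaled, is pinned at $p$ and is positive on the support of $\lambda'$.

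\smallskip
Finally, satisfiable instances are accepted over some sample. If $\Rx_k$ solves all problems $\PCSP(\st{S},\st{A})$, then no other instances are, so the algorithm decides $\CSP(\st{A})$.\qed

\begin{proof}[Proof of Corollary~\ref{cor:sandwich}]
Suppose that $\Rx_k$ solves all finite sandwiches, and that $\Rx_{kd}$ accepts $\st{X}$ over $\st{S}$. Cut $kd$-tuples into $k$ blocks of length $d$. Every position then becomes a position for $\fp{X}$ over $\fp{S}$. A block can be replaced by $d$ replacements of single entries, so balanced weightings stay balanced and support is preserved in all four senses. Thus $\Rx_k$ accepts $\fp{X}$ over $\fp{S}$. It follows that $\fp{X}\to\st{T}$, and $\st{X}\to\st{A}$ by Lemma~\ref{lem:lift}. Now apply Theorem~\ref{thm:main} at level $kd$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Apply the given polymorphisms componentwise to $\fp{S}$ and factor by $\Aut(\st{B})$. This yields polymorphisms from $\fp{S}$ to $\st{T}$ that satisfy the respective identities exactly. Hence every finite sandwich is solved by arc consistency, by BLP~\cite[Sect.~7]{BBKO}, or by BLP+AIP~\cite{BGWZ}, respectively. All sandwiches have the same signature, and at any level $k$ these three algorithms are subsumed by $\Con_k$, $\SA_k$, and $\BA_k$. Apply Corollary~\ref{cor:sandwich}.
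\end{proof}

\section{Identities for $\mu\nu$-Datalog}\label{sec:identities}

\subsection{Consistent conditions}
We write a height-1 condition $\Sigma$ in the usual normal form. It has finitely many symbols $f$, each with a finite non-empty set $I_f$ of argument places. Each identity is given by a map $\pi\colon I_f\to I_g$ and says that $g(t)=f(t\circ\pi)$ for all $t\in A^{I_g}$.

A \emph{selection} on a set of symbols assigns to each of them a place $c(f)\in I_f$ so that $\pi(c(f))=c(g)$ for all identities among these symbols. A selection on all symbols is thus a solution of $\Sigma$ by projections. We call $\Sigma$ \emph{$\ell$-consistent} if there is a non-empty family of selections on at most $\ell$ symbols which is closed under restriction, and in which each selection on fewer than $\ell$ symbols extends to any further symbol.

\subsection{Proof of Theorem~\ref{thm:identities}}
The implication from~(\ref{i:width}) to~(\ref{i:logic}) is Theorem~\ref{thm:main}.

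\smallskip\noindent\emph{(\ref{i:width}) implies (\ref{i:family}).}
On instances of size at most $n$, the formula~\eqref{eq:fix} for $\Con_k$ ranges over at most $N=O(n^k)$ pairs. Replace each greatest fixed point by its $N$-th approximation from above, using fresh predicates for each stage. This changes nothing on instances of size at most $n$. On larger instances it can only enlarge the defined set, so all unsatisfiable instances are still rejected.

The new expression contains $O(N^{h+1})$ copies of $\Phi$ and only least fixed points. Nested least fixed points can be merged into one simultaneous least fixed point. The result is a Datalog program with predicates of arity at most $k$ and at most $k+1$ variables per rule.

\smallskip\noindent\emph{Each of (\ref{i:logic}) and (\ref{i:family}) implies (\ref{i:width}).}
Suppose that $\Con_k$ accepts $\st{X}$ over $\st{S}$. By induction on formulas, every existential positive first-order sentence with $k$ variables that holds in $\st{X}$ holds in $\st{S}$~\cite{KV}. On two given finite structures, the fixed points of a $\mu\nu$-Datalog sentence can be unfolded into an existential positive sentence. The number of variables needed depends only on the original sentence. The same holds for Datalog programs, with a bound depending only on the arities and the number of variables per rule.

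Choose $k$ accordingly. If $\st{X}\not\to\st{A}$, then the given sentence, or the program $P_{|S|}$, rejects $\st{X}$ and hence also $\st{S}$. This is impossible since $\st{S}\to\st{A}$.

\smallskip\noindent\emph{(\ref{i:id}) implies (\ref{i:width}).}
Let $r\geq2$ bound the arities, and let $H$ witness that $\Con_{\ell r}$ accepts $\st{X}$ over $\st{S}$. For each non-empty $V\subseteq X$ with $|V|\leq r$, take a symbol $f_V$ whose places are the maps in $\Hd$ with domain $V$. For $x\in V$, take the identity given by restriction from $V$ to $\{x\}$. The selections induced by members of $\Hd$ show that this condition is $\ell$-consistent.

Interpret the symbols by polymorphisms, and put $s(x)=f_{\{x\}}((g(x))_g)$, where $g$ ranges over the places of $f_{\{x\}}$. If $V$ is the scope of a constraint and $x\in V$, then $s(x)=f_V((g(x))_g)$, where $g$ now ranges over the places of $f_V$. Each such $g$ satisfies the constraint, and hence so does $s$.

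\smallskip\noindent\emph{(\ref{i:width}) implies (\ref{i:id}).}
Let $\Sigma$ be $(k+1)$-consistent, and fix a family of selections witnessing this. For a sample $\st{S}$, form the disjoint union of the powers $\st{S}^{I_f}$, with elements written $(f,t)$. Let $\st{Y}_{\st{S}}$ be its factor by the equivalence generated by $(g,t)\sim(f,t\circ\pi)$ for all identities of $\Sigma$.

Given a list $(f_1,t_1),\dots,(f_j,t_j)$ with $j\leq k$ and a selection $c$ from the family on its symbols, call $(t_1(c(f_1)),\dots,t_j(c(f_j)))$ a \emph{value} of the list. Replacing one member of the list by an equivalent one preserves the set of values. Indeed, for one generating step we extend $c$ to the new symbol, use the identity, and restrict again. So the values depend only on the corresponding tuple over $\st{Y}_{\st{S}}$.

Let $H$ consist of all $k$-tuples over $\st{Y}_{\st{S}}$ paired with their values. Equal entries have a common representative. A tuple in a relation of $\st{Y}_{\st{S}}$ has representatives forming a tuple in that relation of a single power $\st{S}^{I_f}$. Hence the members of $H$ are positions. Since selections can be restricted and extended, $H$ supports its members. By~(\ref{i:width}), $\st{Y}_{\st{S}}\to\st{A}$.

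Every finite substructure of the analogous structure $\st{Y}_{\st{A}}$ maps to some $\st{Y}_{\st{S}}$. As $\st{A}$ is $\omega$-categorical, $\st{Y}_{\st{A}}\to\st{A}$ by the standard compactness argument~\cite{Bod}. Such a homomorphism is a solution of $\Sigma$ in $\Pol(\st{A})$.

\smallskip\noindent\emph{Item (\ref{i:sand}).}
It implies~(\ref{i:width}) by the proof of Corollary~\ref{cor:sandwich}. Conversely, the polymorphisms of $\st{A}$ act componentwise on $\fp{A}$, so~(\ref{i:id}) passes to $\fp{A}$. Then so does~(\ref{i:width}), and this gives~(\ref{i:sand}) because $\fp{A}\to\st{T}$.\qed

\section{Case study: phylogeny CSPs}\label{sec:phylo}

\subsection{Affine Horn relations}
The structure $(\LL;|)$ is finitely bounded and homogeneous, and its convexly ordered expansion is Ramsey~\cite{Bod,BJP}. Its finite substructures can be represented by sets of binary words of equal length. Here $x|yz$ holds if the common prefix of $y$ and $z$ is longer than that of $x$ and $y$.

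An $n$-tuple of such words is a sequence of vectors in $\FF^n$, which we call its \emph{layers}. The \emph{split} of a non-constant tuple is its first non-constant layer, which is well-defined up to adding the all-one vector $\bar1$. The restriction of a split to a subtuple is constant or is the split of that subtuple.

For a linear space $B\leq\FF^n$ containing $\bar1$, the \emph{affine formula} $\phi_B(\bar z)$ says that $\bar z$ is constant or has its split in $B$. An \emph{affine Horn clause} is a disjunction of disequalities and at most one affine formula. A relation is \emph{affine Horn} if a conjunction of such clauses defines it. We use the classification of Bodirsky, Jonsson, and Pham~\cite[Sects.~6--8]{BJP} in the following form; see also~\cite{BPS}. It includes the case of equality templates~\cite{BKeq}, whose Horn clauses are affine Horn.

\begin{theorem}\label{thm:BJP}
A phylogeny template that does not pp-construct $\st{K}_3$ is homomorphically equivalent to a one-element structure, or to a phylogeny template in which $\neq$ is pp-definable and all pp-definable relations are affine Horn.
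\end{theorem}

For an $n$-ary relation $R$, let $V(R)\subseteq\FF^n$ consist of the two constant vectors and the splits of the non-constant tuples in $R$.

\begin{lemma}\label{lem:V}
Let $R$ be non-empty and affine Horn. Then $V(R)$ is a linear space. Moreover, there is $t\in R$ that stays in $R$ whenever layers from $V(R)$ are put in front of it.
\end{lemma}
\begin{proof}
Entrywise concatenation of two tuples preserves every affine Horn clause. Indeed, a disequality true in one of them remains true, and otherwise the affine formula holds in both. Concatenating one tuple from each orbit in $R$ gives $t\in R$ such that $t_i=t_j$ only if these entries agree throughout $R$.

Fix an affine Horn definition of $R$, and call a clause \emph{active} if $t$ satisfies none of its disequalities. An active clause has an affine formula, which holds throughout $R$. Let $V$ be the linear space of vectors whose restriction to $\bar z$ lies in $B$ for each such formula $\phi_B(\bar z)$. Then $V(R)\subseteq V$. Putting layers from $V$ in front of $t$ preserves the active clauses by the choice of $V$, and the other clauses by the choice of $t$. In particular, $V\subseteq V(R)$.
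\end{proof}

We call $V(R)$ \emph{simple} if it is defined by equations of the form $s_i=s_j$.

\subsection{Soundness on samples}
The next proof combines the recursion on splits from~\cite{BJP} with a variant of Mottet's least-value argument for temporal CSPs~\cite{Mot}.

\begin{proposition}\label{prop:sound}
Let $\st{A}$ be a phylogeny template all of whose pp-definable relations are affine Horn, and let $k\geq3$ be a level. Then $\Coh_k$ solves $\PCSP(\st{S},\st{A})$ for every sample $\st{S}$. If $V(R)$ is simple for every non-empty pp-definable $R$, then so does $\Con_k$.
\end{proposition}
\begin{proof}
Let $H$ witness acceptance of $\st{X}$ over $\st{S}$. Write $x\equiv y$ if every map in $\Hd$ defined on $x$ and $y$ gives them the same value. This is an equivalence relation since $k\geq3$. Let $W\subseteq X$ be a union of $\equiv$-classes. For a constraint $R(\bar x)$, obtain the pp-definable relation $R_W$ by equating its $\equiv$-equivalent variables and projecting to its variables in $W$.

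\begin{claim}
If $W$ contains at least two classes, then there is a non-constant $\sigma\colon W\to\FF$ that is constant on classes and whose restriction to each constraint $R(\bar x)$ lies in $V(R_W)$.
\end{claim}

Represent $\st{S}$ by words. Among all $x,y\in W$ and $h\in\Hd$ with $h(x)\neq h(y)$, choose those for which the common prefix $u$ of $h(x)$ and $h(y)$ is shortest. Put $\chi(a)=1$ if $a$ begins with $u1$, and $\chi(a)=0$ otherwise. Then $\chi(h(x))\neq\chi(h(y))$.

Let $g\in\Hd$ be defined on the scope of a constraint $R(\bar x)$. Its values on $W$ form a tuple in $R_W$, and they all have the same first $|u|$ letters by the choice of $u$. So their images under $\chi$ form a constant vector or the split of this tuple. In either case,
\begin{equation}\label{eq:chi}
\text{the restriction of $\chi\circ g$ to the variables of $\bar x$ in $W$ lies in $V(R_W)$.}
\end{equation}

For $\Coh_k$, take an integer balanced weighting $\lambda$ that vanishes outside $H$ and is pinned at a position extending $h$. Put $\sigma(z)=\sum_a\lambda_z(a)\chi(a)\bmod2$. On each constraint, $\sigma$ is a linear combination of vectors as in~\eqref{eq:chi}, and so lies in $V(R_W)$ by Lemma~\ref{lem:V}. Equivalent variables have the same marginal. Finally, $\sigma(x)\neq\sigma(y)$ because $\lambda$ is pinned.

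For $\Con_k$, join two variables of $W$ if they are equivalent or are equated by some $V(R_W)$. By~\eqref{eq:chi}, every map in $\Hd$ defined on two joined variables gives them the same $\chi$-value. Suppose that there is a path from $x$ to $y$. Starting from $h$, keep the value of $y$ and extend and restrict along the path, using three variables at a time. This yields $\chi(h(x))=\chi(h(y))$, which is false. So the indicator function of the component of $x$ can serve as $\sigma$. This proves the claim.

Apply the claim to $X$, then to both parts $\sigma^{-1}(0)$ and $\sigma^{-1}(1)$, and so on until single classes remain. The resulting binary tree gives a map $s\colon X\to\LL$ with kernel $\equiv$. Consider a constraint $R(\bar x)$ and a clause in an affine Horn definition of $R$. If the clause has a disequality between inequivalent variables, then $s$ satisfies it.

Otherwise all its disequalities fail in $R_X$, which is non-empty. So the clause has an affine formula $\phi_B(\bar z)$ that holds throughout $R_X$. If $\bar z$ lies in one class, then $s(\bar z)$ is constant. If not, let $W$ be the last set in the recursion that contains $\bar z$, with its map $\sigma$. The split of $s(\bar z)$ is $\sigma(\bar z)$. By the claim, this is also the split of the $\bar z$-part of a tuple in $R_W$, so it lies in $B$. Hence $s$ is a homomorphism.
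\end{proof}

\subsection{A finite reason for inexpressibility}
We use the following result of Bodirsky and Rydval~\cite[proof of Thm.~4.23]{BR}, which is restated in~\cite[Sect.~4.3]{PRSSW}.

\begin{lemma}\label{lem:BR}
No FPC sentence separates the homogeneous systems of equations over $\FF$, with at most five variables per equation, that have a non-zero solution from those that do not.
\end{lemma}

\begin{proposition}\label{prop:hard}
Let $\st{A}$ be a phylogeny template that pp-defines $\neq$ and a non-empty affine Horn relation $R$ for which $V(R)$ is not simple. Then $\st{A}$ pp-constructs a finite-domain PCSP that is not solvable in FPC.
\end{proposition}
\begin{proof}
Call two coordinates \emph{twins} if all vectors of $V(R)$ agree on them. Project $R$ and $V(R)$ to one coordinate from each class of twins, obtaining $R'$ and $V\leq\FF^n$. Then $\bar1\in V\neq\FF^n$, and $V$ has no twins. The structure $\st{A}'=(\LL;R',\neq)$ has two properties.
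\begin{enumerate}
\item[(a)] Every injective tuple of words with all layers in $V$ belongs to $R'$.
\item[(b)] If $\st{Y}\to\st{A}'$ and $\st{Y}$ has a constraint $\neq$, then some non-constant $g\colon Y\to\FF$ maps all $R'$-constraints into $V$.
\end{enumerate}
For (a), lift the layers to $V(R)$ and apply Lemma~\ref{lem:V}. The appended layers of $t$ do not change the orbit of an injective tuple. For (b), extend the image of each $R'$-constraint to a tuple in $R$, and take the split of all leaves involved, including the image of $Y$. Twins receive the same bit, so the split is non-constant already on $Y$.

Choose a non-zero vector orthogonal to $V$ with minimal support $J$. Since $\bar1\in V$, we have $|J|\geq2$, and we may assume $1,2\in J$. By minimality, the restrictions of $V$ to $J$ are exactly the vectors of even weight. For an $\FF$-vector space $Z$, let $V_Z=V\otimes Z\subseteq Z^n$. Fix $m$ with $2^{m-1}>n^2$, and let $U=\FF^m$ with standard basis $e_1,\dots,e_m$.

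\smallskip\noindent\emph{The construction.}
Let $D$ be a system as in Lemma~\ref{lem:BR}, and let $a$ be one of its variables. Take $m$ copies $x^j$ of each variable $x$. For $j\in[m]$ and a set $F$ of at most five variables, let the \emph{block} $Z=Z(j,F)$ be the direct sum of $U$ and the space with basis $\{x^j\mid x\in F\}$. Let $\pi\colon Z\to U/\langle e_j\rangle$ be the natural projection. Call a tuple over $Z$ \emph{spread} if its entries have pairwise distinct images under $\pi$. The \emph{relators} for $j$ are the vector $e_j+a^j$ and the $j$-th copies of the left-hand sides of the equations in $D$.

The domain of the instance $\st{Y}(D,a)$ is the union of all blocks. Its constraints are:
\begin{enumerate}
\item[(i)] $R'(\bar z)$ for every block $Z$ and every spread $\bar z\in V_Z$;
\item[(ii)] $R'(z_1+w,z_2,\dots,z_n)$ for every such $\bar z$ and every relator $w\in Z$ for the same $j$;
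\item[(iii)] $0\neq e_1$.
\end{enumerate}
This is a fixed first-order interpretation in $D$ with the parameter $a$.

\smallskip\noindent\emph{Completeness.}
Suppose that $D$ has a solution $s$ with $s(a)=1$. Consider the linear map to $U$ that fixes $U$ and sends $x^j$ to $s(x)e_j$. It annihilates all relators and does not affect $\pi$. So it sends the tuples in (i) and (ii) to injective tuples in $V_U$. By (a), it is a homomorphism into the fixed sample $\st{S}$ of $\st{A}'$ given by the words of length $m$.

\smallskip\noindent\emph{Soundness.}
Suppose that $D$ has only the zero solution, and that $g\colon Y(D,a)\to\FF$ maps all $R'$-constraints into $V$. We first show, by an argument in the style of linearity testing, that $g$ is affine on each block $Z$.

Let $y,z,v\in Z$ with $\pi(v)\neq0$. Choose $\bar z\in V_Z$ uniformly at random subject to $z_1=z$ and $z_2=z+v$. This is possible because $V$ projects onto the first two coordinates. Let $i\neq i'$. If some $s\in V$ with $s_1=s_2=0$ has $s_i\neq s_{i'}$, then $z_i+z_{i'}$ is uniformly distributed in $Z$. Otherwise the linear form $s_i+s_{i'}$ on $V$ is a combination of $s_1$ and $s_2$. It is non-zero and vanishes on $\bar1$, so it equals $s_1+s_2$, and then $z_i+z_{i'}=v$. By the choice of $m$, the tuple $\bar z$ is spread with probability greater than $1/2$.

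Pick $s\in V$ whose restriction to $J$ is the indicator of $\{1,2\}$. The tuple $\bar z+s\otimes(y+z)$ is uniformly distributed among those in $V_Z$ that begin with $(y,y+v)$. Hence, for some choice, both tuples are spread. By (i), the values of $g$ on the coordinates in $J$ sum to zero for both of them, so
\[
g(z)+g(z+v)=g(y)+g(y+v).
\]
Every vector of $Z$ is a sum of two vectors with non-zero image under $\pi$. So this equation holds for all $v$, which means that $g$ is affine on $Z$.

The first unit vector is not in $V$, since $1\in J$. Comparing (i) and (ii) therefore gives $g(w)=g(0)$ for every relator $w$. It follows that $x\mapsto g(x^j)+g(0)$ solves $D$ and is thus zero. The relator $e_j+a^j$ then gives $g(e_j)=g(0)$ for all $j$. So $g$ is constant, and $\st{Y}(D,a)\not\to\st{A}'$ by (b).

\smallskip
If an FPC sentence $\psi$ solved $\PCSP(\st{S},\st{A}')$, then the FPC sentence ``$\st{Y}(D,a)\models\psi$ for all $a$'' would contradict Lemma~\ref{lem:BR}. By Lemma~\ref{lem:lift}, the map $\st{X}\mapsto\fp{X}$ is a first-order reduction from $\PCSP(\st{S},\st{A}')$ to a finite sandwich of $\st{A}'$. This sandwich is therefore not solvable in FPC, and it is pp-constructed by $\st{A}$.
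\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phylo}]
If $\st{A}$ pp-constructs $\st{K}_3$, then the second alternative of item~(2) holds, since 3-colourability is not in FPC~\cite{ABD}. Otherwise Theorem~\ref{thm:BJP} applies. Soundness of a relaxation on all samples, and the PCSPs that can be pp-constructed, are invariant under homomorphic equivalence. For one-element structures, $\Con_k$ is trivially sound.

In the remaining case, item~(1) follows from Proposition~\ref{prop:sound} and Theorem~\ref{thm:main}. If all the spaces $V(R)$ are simple, the same two results show that $\CSP(\st{A})$ is solvable in $\mu\nu$-Datalog. If not, Proposition~\ref{prop:hard} applies. The two alternatives exclude each other because pp-constructions preserve solvability in FPC~\cite{ABD,PRSSW}.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

\subsection{Only soundness is missing}
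We have not proved the Bodirsky-Pinsker conjecture for Ramsey templates. Theorem~\ref{thm:main} provides a polynomial-time algorithm for each of them and each level. What remains is to show that it is sound, and this is a statement about finite samples in which running time plays no role.

\begin{openquestion}
Let $\st{A}$ be a Ramsey template in the scope of the conjecture that does not pp-construct $\st{K}_3$. Is there a level $k$ such that $\BA_k$ solves $\PCSP(\st{S},\st{A})$ for all samples $\st{S}$?
\end{openquestion}

A positive answer would prove the conjecture for these templates. The answer is positive for finite templates~\cite{ZhukU}, for temporal templates~\cite{Mot,ZhukS}, and for phylogeny templates by Section~\ref{sec:phylo}.

\subsection{Is counting irrelevant?}
The question of~\cite{PRSSW} on FPC remains open beyond the classified cases. For Ramsey templates in the scope of the conjecture, Corollary~\ref{cor:sandwich} shows that a CSP outside FPC forces the Sherali-Adams levels of its finite sandwiches to be unbounded. A positive answer to the next question would settle the problem for these templates and identify FPC with $\mu\nu$-Datalog on them.

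\begin{openquestion}
Suppose that all finite sandwiches of such a template are solvable in FPC. Does it satisfy the conditions of Theorem~\ref{thm:identities}?
\end{openquestion}

\subsection{Is Ramsey necessary?}
Extreme amenability is used only to make three certificates invariant: the order in Lemma~\ref{lem:order}, the character in Lemma~\ref{lem:Z}, and the cone in Lemma~\ref{lem:LP}. We do not know whether Corollary~\ref{cor:sandwich} holds for all reducts of finitely bounded homogeneous structures.

\begin{thebibliography}{99}\small

\bibitem{ADH} M.~Anderson, A.~Dawar, and B.~Holm. Solving linear programs without breaking abstractions. \emph{J. ACM}, 62(6), 2015.

\bibitem{ABD} A.~Atserias, A.~Bulatov, and A.~Dawar. Affine systems of equations and counting infinitary logic. \emph{Theoret. Comput. Sci.}, 410(18), 2009.

\bibitem{BBKO} L.~Barto, J.~Bul\'in, A.~Krokhin, and J.~Opr\v{s}al. Algebraic approach to promise constraint satisfaction. \emph{J. ACM}, 68(4), 2021.

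\bibitem{Bod} M.~Bodirsky. \emph{Complexity of Infinite-Domain Constraint Satisfaction}. Cambridge University Press, 2021.

\bibitem{BD} M.~Bodirsky and V.~Dalmau. Datalog and constraint satisfaction with infinite templates. \emph{J. Comput. System Sci.}, 79(1), 2013.

\bibitem{BG} M.~Bodirsky and P.~A. Grzywaczyk. Finite-on-top-of-temporal CSPs in fixed-point logic. arXiv:2610.18287, 2026.

\bibitem{BJP} M.~Bodirsky, P.~Jonsson, and T.~V. Pham. The complexity of phylogeny constraint satisfaction problems. \emph{ACM Trans. Comput. Log.}, 18(3), 2017. arXiv:1503.07310.

\bibitem{BKeq} M.~Bodirsky and J.~K\'ara. The complexity of equality constraint languages. \emph{Theory Comput. Syst.}, 43(2), 2008.

\bibitem{BKfast} M.~Bodirsky and J.~K\'ara. A fast algorithm and Datalog inexpressibility for temporal reasoning. \emph{ACM Trans. Comput. Log.}, 11(3), 2010.

\bibitem{BMT} M.~Bodirsky, D.~Macpherson, and J.~Thapper. Constraint satisfaction tractability from semi-lattice operations on infinite sets. \emph{ACM Trans. Comput. Log.}, 14(4), 2013.

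\bibitem{BM} M.~Bodirsky and A.~Mottet. Reducts of finitely bounded homogeneous structures, and lifting tractability from finite-domain constraint satisfaction. In \emph{LICS}, 2016.

\bibitem{BPP} M.~Bodirsky, M.~Pinsker, and A.~Pongr\'acz. Projective clone homomorphisms. \emph{J. Symb. Log.}, 86(1), 2021.

\bibitem{BPT} M.~Bodirsky, M.~Pinsker, and T.~Tsankov. Decidability of definability. \emph{J. Symb. Log.}, 78(4), 2013.

\bibitem{BR} M.~Bodirsky and J.~Rydval. On the descriptive complexity of temporal constraint satisfaction problems. \emph{J. ACM}, 70(1), 2023.

\bibitem{BGWZ} J.~Brakensiek, V.~Guruswami, M.~Wrochna, and S.~\v{Z}ivn\'y. The power of the combined basic linear programming and affine relaxation for promise constraint satisfaction problems. \emph{SIAM J. Comput.}, 49(6), 2020.

\bibitem{BPS} J.~Brunar, M.~Pinsker, and M.~Sch\"obi. When Darwin met Ianus: dichotomies of expressivity. arXiv:2509.04347, 2025.

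\bibitem{Bul} A.~Bulatov. A dichotomy theorem for nonuniform CSPs. In \emph{FOCS}, 2017.

\bibitem{Ram} \emph{A counterexample to the Ramsey expansion conjecture}. arXiv:2612.28215, 2026.

\bibitem{DO} V.~Dalmau and J.~Opr\v{s}al. Local consistency as a reduction between constraint satisfaction problems. In \emph{LICS}, 2024.

\bibitem{EJ} E.~A. Emerson and C.~S. Jutla. Tree automata, mu-calculus and determinacy. In \emph{FOCS}, 1991.

\bibitem{Evans} D.~M. Evans. Permutation modules for Ramsey structures. Preprint.

\bibitem{EHN} D.~M. Evans, J.~Hubi\v{c}ka, and J.~Ne\v{s}et\v{r}il. Automorphism groups and Ramsey properties of sparse graphs. \emph{Proc. Lond. Math. Soc.}, 119(2), 2019.

\bibitem{GHL1} A.~Ghosh, P.~Hofman, and S.~Lasota. Solvability of orbit-finite systems of linear equations. In \emph{LICS}, 2022.

\bibitem{GHL2} A.~Ghosh, P.~Hofman, and S.~Lasota. Orbit-finite linear programming. In \emph{LICS}, 2023.

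\bibitem{GTW} E.~Gr\"adel, W.~Thomas, and T.~Wilke, editors. \emph{Automata, Logics, and Infinite Games}. LNCS 2500, Springer, 2002.

\bibitem{KPT} A.~Kechris, V.~Pestov, and S.~Todor\v{c}evi\'c. Fra\"iss\'e limits, Ramsey theory, and topological dynamics of automorphism groups. \emph{Geom. Funct. Anal.}, 15(1), 2005.

\bibitem{KKOT} B.~Klin, E.~Kopczy\'nski, J.~Ochremiak, and S.~Toru\'nczyk. Locally finite constraint satisfaction problems. In \emph{LICS}, 2015.

\bibitem{KV} P.~Kolaitis and M.~Vardi. On the expressive power of Datalog: tools and a case study. \emph{J. Comput. System Sci.}, 51(1), 1995.

\bibitem{Mot} A.~Mottet. Algebraic and algorithmic synergies between promise and infinite-domain CSPs. arXiv:2501.13740, 2025.

\bibitem{OC} A.~\'O~Conghaile. Cohomology in constraint satisfaction and structure isomorphism. In \emph{MFCS}, 2022.

\bibitem{PRSSW} M.~Pinsker, J.~Rydval, M.~Sch\"obi, C.~Spiess, and P.~Winkler. Three fundamental questions in infinite-domain constraint satisfaction. arXiv:2502.06621.

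\bibitem{RS} J.~Rydval and C.~Spiess. Sampling as a reduction between constraint satisfaction problems. arXiv:2612.39370, 2026.

\bibitem{Zhuk} D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM}, 67(5), 2020.

\bibitem{ZhukS} D.~Zhuk. Singleton algorithms for the constraint satisfaction problem. Preprint, 2025.

\bibitem{ZhukU} D.~Zhuk. Universal algorithms for the constraint satisfaction problem. arXiv:2612.39321, 2026.

\end{thebibliography}

\end{document}
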